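# Linear-Quadratic-Gaussian Dec-POMDPs Are NEXP-Hard with Two Agents, Two Steps and Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Résumé

Nous construisons une famille de Dec-POMDP linéaires-quadratiques-gaussiens à deux agents, à deux étapes et de dimension fixe, qui dépend d'un seul entier $k$. Lorsque $k$ est écrit en binaire, calculer le coût optimal à $1/4$ près est NEXP-difficile. Il en va de même pour décider si un plan non linéaire améliore d'au moins $1/2$ le meilleur plan affine.

**Mots Clef.** Contrôle décentralisé, équipes LQG, complexité.

## Abstract

We study continuous decentralized partially observable Markov decision processes with linear dynamics, nondegenerate Gaussian noise and positive definite quadratic costs, over all measurable plans. We construct one family of such problems with two agents, two decision steps and fixed dimension, whose coefficients are Laurent polynomials in an integer $k$. Given $k$ in binary, it is NEXP-hard to compute the optimal cost within $1/4$, a relative accuracy that is inverse polynomial in $k$. It is also NEXP-hard to decide whether nonlinear plans gain at least $1/2$ over affine ones. Unless EXP = NEXP, neither task can be done in time polynomial in $k$ itself. When such a family is given as input, it is undecidable whether the gain of nonlinear plans tends to zero as $k$ grows.

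**Keywords.** Decentralized control, LQG teams, computational complexity.

## 1 Introduction

Finite decentralized partially observable Markov decision processes (Dec-POMDPs) are NEXP-complete with two agents [Bernstein et al., 2002]. Dibangoye and Buffet [2018] extend the occupancy-state theory of these models to continuous spaces, with the aim of learning globally optimal plans. Their convergence proof covers finite models. They identify the optimization of continuous decision rules as an obstacle and leave a gradient method for future work. This raises the question of whether any efficient method can be globally optimal, even for simple continuous models.

The natural test case has linear dynamics, quadratic costs and Gaussian noise (LQG). With one agent, one decision step [Radner, 1962], or partially nested information [Ho and Chu, 1972], an affine plan is optimal and linear algebra finds it. With two agents and two steps, nonlinear plans can do better [Witsenhausen, 1968]. Later work gave conditions for affine optimality in particular problems [Bansal and Başar, 1987, Lu and Li, 2026], constant-factor solutions of Witsenhausen's problem [Grover et al., 2010], and convergent discretizations [Saldi et al., 2017].

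The closest hardness results leave the Gaussian model. Papadimitriou and Tsitsiklis [1986] prove that a discrete version of Witsenhausen's problem is NP-complete, and Olshevsky [2019] proves that it is hard to approximate. Both store a combinatorial instance in arbitrary probability tables. Blondel and Tsitsiklis [1997] treat the design of linear controllers, and store the instance in matrices of growing dimension. An LQG problem of fixed dimension has neither kind of storage, since a fixed list of numbers describes it. One might therefore expect to solve it to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and in the conditioning of the data.

This paper shows that this is impossible unless EXP = NEXP. Our main result turns any tiling system into a family $M_k$ of LQG Dec-POMDPs with two agents, two steps and dimension independent of $k$. The gain of nonlinear over affine plans is $1+o(1)$ if the $k\times k$ square can be tiled, and $o(1)$ otherwise. The total cost and the conditioning grow polynomially in $k$. A suitable fixed tiling system makes the optimal cost NEXP-hard to compute from the binary digits of $k$. Neither the number of agents nor the number of steps can be lowered.

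The construction starts from a Gaussian communication problem with a continuum of optimal linear solutions. The agents may select a different solution for each value of a shared signal. Further quadratic costs force this selection to oscillate, to sweep through the cells of a square, and to announce a consistent tile in each cell.

Section 2 defines the model and the tiling problems. Section 3 develops the components of the reduction, and Section 4 assembles them. Section 5 derives the consequences for planning and learning.

## 2 LQG Dec-POMDPs and Tilings

### 2.1 LQG Dec-POMDPs

An LQG Dec-POMDP with $\ell$ steps has a Gaussian initial state $x_0$, and evolves as
$$z^i_t=C^i_tx_t+n^i_t,\qquad x_{t+1}=A_tx_t+B_tu_t+n_t .$$
The initial state and all noises are independent centered Gaussian vectors. A *plan* gives the component $u^i_t$ of the joint control $u_t$ as a Borel function of agent $i$'s observations $z^i_{0:t}$. Its cost is
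$$\mathbb E\sum_{t=0}^{\ell-1}(x_t,u_t)^\top Q_t(x_t,u_t),\qquad Q_t\succeq0 .$$
Agents observe before they first act; models without an initial observation need one extra idle step.

We call the model $M$ *regular* if all these covariances and all $Q_t$ are positive definite. We write $J^*(M)$ for the infimum cost over all plans, and $J^{\rm aff}(M)$ for the infimum over affine plans. Randomization does not help, since one can condition on the random seeds.

### 2.2 Tilings as Pairs of Labels

A *tiling system* consists of a finite set $\Theta$ of tiles, a nonempty set $\Theta_0\subseteq\Theta$ of permitted corner tiles, and horizontal and vertical adjacency relations $H,V\subseteq\Theta^2$. We call $k\ge2$ *tileable* if the $k\times k$ square has a tiling that respects these rules. We use two published results.

- There is a fixed tiling system whose set of tileable $k$, written in binary, is NEXP-complete [Gottesman and Irani, 2013].
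- Given a tiling system with $\Theta_0=\Theta$, it is undecidable whether it tiles the plane [Berger, 1966].

Fix a tiling system. From now on, the constants $C,c>0$ and those in $O(\cdot)$ may depend on it, but never on $k$.

Write a square row by row, ending each row with a new letter $\#$, and identify $\Theta\cup\{\#\}$ with $\{0,\dots,\gamma\}$. This gives a word $\mathsf t_0\cdots\mathsf t_K$, where $K=k^2+k-1$. Let $E_0$ be equality of letters, and let
$$E_1=H\cup(\Theta\times\{\#\})\cup(\{\#\}\times\Theta),\qquad E_{k+1}=V\cup\{(\#,\#)\}.$$
A word encodes a tiling exactly when $(\mathsf t_j,\mathsf t_{j+d})\in E_d$ for $d\in\{1,k+1\}$ and six *unary conditions* hold. Each has the form "$\mathsf t_j\in\Gamma$ for all $j$ in the interval $I$". They require a letter of $\Theta$ on $[0,k-1]$, the letter $\#$ at $k$, and a letter of $\Theta_0$ at each of $0$, $k-1$, $k^2-1$ and $K-1$.

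We need a continuous version of these rules. A *label* is a point
$$\lambda=(X,U,Z,T)\in\mathbb B\doteq[-1,1]^2\times[0,1]\times[0,\gamma].$$
Its *position* is $P=2K(X+\frac14)$. The coordinate $T$ announces a letter, and $Z$ announces the distance from $P$ to the integers. Put $S=Z+\operatorname{dist}(P,[0,K])$. For an ordered pair $(\lambda,\lambda')$, consider the inequalities:

- **(R1)** $|U-X^2+\frac13|\le0$, $\ |U'-X'^2+\frac13|\le0$, and $Z\le|P|$.
- **(R2)** $|Z-Z'|\le|P'-P-d|$ for $d\in\{0,1\}$.
- **(R3)** $\operatorname{dist}_\infty((T,T'),E_d)\le\gamma\,(S+S'+|P'-P-d|)$ for $d\in\{0,1,k+1\}$.
- **(R4)** $\operatorname{dist}(T,\Gamma)\le\gamma\,(Z+\operatorname{dist}(P,I))$ for each unary condition $(I,\Gamma)$.

Let $\operatorname{viol}_k(\lambda,\lambda')\ge0$ be the largest amount by which a left side exceeds its right side.

**Lemma 1.** *(a) If $k$ is tileable, there is an $O(k^3)$-Lipschitz map $f:\mathbb R\to\mathbb B$ with $\operatorname{viol}_k(f(q),f(q'))=0$ for all $q,q'$. Its $X$ and $U$ coordinates have antiderivatives bounded by $O(1/k)$.*

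*(b) Let $k$ be large. Suppose that for $0\le j\le K$ there are labels $\lambda_j,\lambda'_j$ with positions within $k^{-3}$ of $j$, such that $\operatorname{viol}_k(\lambda_j,\lambda'_{j'})\le k^{-3}$ for all $j,j'$. Then $k$ is tileable.*

*Proof.* (a) Let $X(q)$ be the triangle wave with range $[-1,1]$ and slopes $\pm k$, and let $U=X^2-\frac13$. Both have mean zero over a period of length $4/k$. Let $Z=\operatorname{dist}(P,\mathbb Z)$. Extend a valid word by zeros to all integers, and let $T$ be its piecewise linear interpolation at $P$. The Lipschitz bound, (R1) and (R2) follow directly.

For (R3), let $j,j'$ be integers nearest to $P,P'$. Then $|T-\mathsf t_j|\le\gamma Z$, and likewise for $T'$. This proves the inequality when $j,j'\in[0,K]$ and $j'=j+d$. In every other case the right side is at least $\gamma$, and the left side is at most $\gamma$. The same argument gives (R4).

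(b) By (R1), $Z_0\le2k^{-3}$. By (R2), both $|Z_j-Z'_j|$ and $|Z_j-Z'_{j+1}|$ are at most $3k^{-3}$. Hence all $Z_j,Z'_j,S_j,S'_j$ are $O(1/k)$. By (R3) with $d=0$, the numbers $T_j$ and $T'_j$ lie within $O(1/k)$ of a common letter $\mathsf t_j$. The other cases of (R3), together with (R4), show that these letters form a valid word. □

Checking a tiling through two independently chosen cells is the idea of Bernstein et al. [2002]. In their reduction, the finite dynamics choose the cells and perform the check. Linear dynamics can do neither directly.

## 3 Encoding Tilings in LQG Dec-POMDPs

Three issues arise. First, we must control all near-optimal measurable plans. Second, convex quadratic costs must express the nonconvex conditions (R1)–(R4). Finally, the agents must be made to visit every position, although a constant choice of label would avoid most of the checks.

### 3.1 Addressing Rigidity Issues

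Let $G$ be a fixed positive diagonal $N\times N$ matrix, and let $D=I+G^2$. Let $\mathcal O$ be the group of orthogonal matrices that commute with $G$. Take independent standard Gaussian vectors $s,w\in\mathbb R^N$. An encoder chooses $u=f_1(s)$. A decoder sees $y=Gu+w$ and chooses $v=f_2(y)$. Define
$$c_0=|D^{-1/2}Gu|^2+|D^{1/2}(s-v)|^2,\qquad c_*=2N-\operatorname{tr}D^{-1}.$$
For every $O\in\mathcal O$, the linear strategy
$$u=Os,\qquad v=D^{-1}GO^\top y=v_O\doteq D^{-1}G\,(Gs+O^\top w)\tag{1}$$
has $\mathbb Ec_0=c_*$. Its optimality is the classical optimality of uncoded transmission [Goblick, 1965, Gastpar et al., 2003]. We need a stable converse. The proof uses a finite-difference form of an argument known from additive noise models [Hoyer et al., 2008].

**Lemma 2.** *Every strategy has $\delta\doteq\mathbb Ec_0-c_*\ge0$. If $\delta<\infty$ and $O\in\mathcal O$ minimizes $\mathbb E|u-Os|^2$, then*
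$$\mathbb E|v-v_O|^2\le C(\delta^{\,e}+\delta),$$
*where $e\in(0,1]$ is an absolute constant and $C$ depends only on $G$.*

*Proof.* Let $\mathbb P$ be the law of $(s,y)$. Let $\mathbb Q$ be the law under which $y\sim\mathcal N(0,D)$ and, given $y$, $s\sim\mathcal N(f_2(y),D^{-1})$. Their log-likelihood ratio $\Lambda$ satisfies
$$2\Lambda=-|s|^2-|y-Gf_1(s)|^2+y^\top D^{-1}y+|D^{1/2}(s-f_2(y))|^2 .$$
Taking expectations gives $2\,\mathrm{KL}(\mathbb P\|\mathbb Q)=\delta$, so $\delta\ge0$.

Since $\mathbb E|v|^2\le C(1+\delta)$, we may assume that $\delta$ is below any fixed positive constant. Call a number *small* if it is at most $C\delta^{e'}$ for some absolute $e'>0$. Write $Y\approx Y'$ if $\mathbb E\min(1,|Y-Y'|)$ is small. By Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q)$ is small, so this relation means the same under both laws. Moreover $\mathbb E_{\mathbb P}|\Lambda|\le\mathrm{KL}+2\,\mathrm{TV}$, so $\Lambda\approx0$.

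We use two facts.

*(i) If $R(s,y)\approx0$, the same holds after translating $s$ or $y$ by a vector of length at most one, uniformly in that vector.* Indeed, translating $y$ under $\mathbb P$, or $s$ under $\mathbb Q$, has a likelihood ratio with bounded second moment. The Cauchy–Schwarz inequality then applies.

*(ii) If $R(s+d)\approx R(s)$ uniformly for $|d|\le1$, then $R(s)\approx R_0$ for some constant $R_0$.* Let the small number $\epsilon$ bound the expectations in the hypothesis. On the ball of radius $\varrho\ge1$, the Lebesgue integral of $\min(1,|R(s+d)-R(s)|)$ is at most $C\exp(\varrho^2/2)\epsilon$. Join any two points of this ball by $\lceil2\varrho\rceil$ equal steps, and integrate over both points. For independent $s,s'$ this gives
$$\mathbb E\min(1,|R(s)-R(s')|)\le C\varrho^{N+1}\exp(\varrho^2/2)\,\epsilon+C\exp(-\varrho^2/4).$$
Take $\varrho^2=\log(1/\epsilon)$ and fix a suitable value of $s'$.

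The only terms of $\Lambda$ that involve both variables are $\langle y,Gf_1(s)\rangle-\langle s,Df_2(y)\rangle$. Take the mixed difference of $\Lambda$, translating $s$ by $d$ and $y$ by each coordinate vector in turn. By (i), there is a matrix $B(y)$ such that
$$f_1(s+d)-f_1(s)\approx B(y)\,d\qquad\text{uniformly for }|d|\le1.\tag{2}$$
The right side does not involve $s$. So, by (i), the left side satisfies the hypothesis of (ii). Letting $d$ range over the coordinate vectors shows that $B(y)\approx B$ for a constant matrix $B$. Now (2) and (ii), applied to $f_1(s)-Bs$, give $f_1(s)\approx Bs+b_0$.

It follows that $\mathbb P$, and hence $\mathbb Q$, is within small total variation of the Gaussian law with $y=G(Bs+b_0)+w$. A Gaussian law within small total variation of a fixed nondegenerate Gaussian law has mean and covariance within small distance of the latter's. Comparing the marginals of $y$ gives $b_0\approx0$ and $BB^\top\approx I$. Comparing the conditional laws of $s$ given $y$ gives
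$$B^\top G^2B\approx G^2,\qquad f_2(y)\approx D^{-1}B^\top Gy .$$
Thus $G^2B\approx BG^2$. The entries of $B$ between distinct eigenspaces of $G$ are therefore small, and its diagonal blocks are nearly orthogonal. So $B\approx O'$ for some $O'\in\mathcal O$, and we have $u\approx O's$ and $v\approx v_{O'}$.

It remains to pass to mean square. Let $Y=(D^{-1/2}Gu,\,D^{1/2}(s-v))$, and let $Y'$ be the corresponding Gaussian vector for $(O's,v_{O'})$. Then $Y\approx Y'$ and $\mathbb E|Y|^2=\mathbb E|Y'|^2+\delta$. Outside an event of small probability, $|Y-Y'|$ is bounded by a small number. The complement of that event thus contributes $\mathbb E|Y'|^2$ to $\mathbb E|Y|^2$, up to a small error. The event itself can then contribute only a small amount, so $\mathbb E|Y-Y'|^2$ is small. In particular $\mathbb E|u-O's|^2$ is small, and any minimizer $O$ is within small distance of $O'$. □

Both agents will also see a standard Gaussian signal $q\in\mathbb R^2$, independent of $(s,w)$. Lemma 2 then says that a near-optimal strategy amounts to a choice of a matrix $O(q)$ for each $q$.

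### 3.2 Addressing Constraint Issues

We first express the label conditions through affine equations on spheres. All coefficients in (R1)–(R4) are polynomials in $k$ of degree at most two. Hence
$$k^{-2}\operatorname{viol}_k(\lambda,\lambda')=\mathcal V(1/k,\lambda,\lambda'),$$
where $\mathcal V\ge0$ is a fixed function built from rational polynomials by maxima and minima. It is Lipschitz on $[0,1]\times\mathbb B^2$. We add a switch $\omega$ that turns the conditions off, and define
$$\mathcal R=\{(\nu,\omega,\lambda^1,\lambda^2)\in[0,1]\times\{0,1\}\times\mathbb B^2:\ \omega=1\text{ or }\mathcal V(\nu,\lambda^1,\lambda^2)=0\}.$$
Let $\mathbb S$ be the unit sphere of $\mathbb R^3$.

**Lemma 3.** *One can compute integers $m\ge1$ and $r\ge2$, and rational affine maps $\Phi,\Psi$ on $\mathbb R^{3m}$, such that:*

*(a) every point of $\mathcal R$ equals $\Phi(o)$ for some $o\in\mathbb S^m$ with $\Psi(o)=0$;*

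*(b) $\operatorname{dist}(\Phi(o),\mathcal R)\le C|\Psi(o)|^{1/r}$ for all $o\in\mathbb S^m$.*

*Proof.* The compact set $\mathcal R$ is described by conjunctions and disjunctions of polynomial inequalities $p\ge0$. Replace each inequality by an equation $p-z^2=0$ with a new variable $z$. Replace conjunctions by sums of squares, and disjunctions by products. Naming the intermediate results gives a system of affine equations and equations $z_1z_2=z_3$. Every solution projects into $\mathcal R$, and every point of $\mathcal R$ has a solution within a computable bound.

Take a sufficiently large integer $R$. Represent each variable as $R$ times the first coordinate of its own point of $\mathbb S$. For each equation $z_1z_2=z_3$, take two more points $o,o'\in\mathbb S$ and require
$$Ro=(z_1+z_2,\ z_3-1,\ z_4),\qquad Ro'=(z_1-z_2,\ z_3+1,\ z_4)$$
for a common $z_4$. These requirements are affine in the points. Subtracting the squared norms shows that they imply $z_1z_2=z_3$. Conversely, they can be met for every bounded solution, because $R$ is large. Let $\Psi$ collect all the affine equations, and let $\Phi$ read off the original variables. This gives (a), and shows that $\Phi(o)\in\mathcal R$ whenever $o\in\mathbb S^m$ and $\Psi(o)=0$.

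The Łojasiewicz inequality states the following: if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_1$ vanishes wherever $F_2$ does, then $|F_1|^r\le C|F_2|$ for some $r$ and $C$ [Bochnak et al., 1998, Section 2.6]. This gives (b). A valid $r$ can be found by search, since the first-order theory of the reals is decidable. □

We regard $\nu$, $\omega$ and the coordinates of $\lambda^i=(X^i,U^i,Z^i,T^i)$ as affine forms in $o$, through $\Phi$.

Next we make these forms visible to a quadratic cost. Set $N=9m$, and split $\mathbb R^N$ into three-dimensional blocks $(j,i)$, with $1\le j\le m$ and $i\in\{0,1,2\}$. Let $G$ act on the blocks by distinct positive integers. Then $\mathcal O$ consists of the block-diagonal orthogonal matrices. With $\mathbf e=(1,0,0)^\top$, each $O\in\mathcal O$ determines three points $o^0,o^1,o^2$ of $\mathbb S^m$, by
$$o^i_j=O_{j,i}^\top\mathbf e .$$
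Every triple of points arises in this way.

Introduce centered Gaussian vectors $\xi,h\in\mathbb R^2$, with $\xi$ standard and with $q,s,w,\xi,h$ independent. Put $h_0=h_1+h_2$, and define the signal
$$\eta=\big((w_{j,i}-h_i\mathbf e)_{j,i},\ \xi-h\big)=(w,\xi)-Lh .$$
Choose an integer $\kappa\ge2$ with $\kappa^2I\succ L^\top L$, and give $h$ the covariance $(\kappa^2I-L^\top L)^{-1}$. The conditional covariance of $h$ given $\eta$ is then $\kappa^{-2}I$. Therefore
$$g\doteq\kappa\,(h-\mathbb E[h\mid\eta])$$
is a standard Gaussian vector, independent of $\mathcal F\doteq\sigma(q,s,\eta)$. Put $g_0=g_1+g_2$.

Let $\bar v=\kappa G^{-1}Dv$. For an affine form $\varphi(o)=\varphi_0+\sum_j\langle\varphi_j,o_j\rangle$ and $i\in\{1,2\}$, define
$$Y_i[\varphi]=\kappa\varphi_0h_i+\sum_j\langle\varphi_j,\bar v_{j,i}\rangle .$$
This is a fixed linear function of $(h,v)$. Write $\equiv$ for equality up to an $\mathcal F$-measurable term. We have $(w,\xi)\equiv Lg/\kappa$. So when $v=v_{O(q)}$, equation (1) gives
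$$\bar v_{j,i}\equiv o^i_j(q)\,g_i,\qquad Y_i[\varphi]\equiv\varphi(o^i(q))\,g_i.\tag{3}$$
An agent who knows $\mathcal F$ and estimates $Y_i[\varphi]$ thus incurs the minimum squared error $\mathbb E\,\varphi(o^i(q))^2$.

### 3.3 Addressing Exploration Issues

We still need each label to depend on a single coordinate of $q$, and to move through all positions. One cost term achieves both. An agent who sees only
$$\beta=q+\tau\xi$$
must produce a small function whose gradient matches a prescribed field. Such a field has to oscillate, as in variational models of microstructure [Ball and James, 1987, Müller, 1993].

Throughout, $0<\tau\le1$ and $\theta=(1+\tau^2-\tau^2/\kappa^2)^{-1}$. Note that $\beta=\bar\beta+\tau g/\kappa$, where $\bar\beta$ is $\mathcal F$-measurable.

**Lemma 4.** *Let $F$ be a bounded function of $q$, let $i\in\{1,2\}$, and let $0<\mu\le1$. For an $\mathcal F$-measurable $a$ and a function $b$ of $\beta$, put*
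$$\mathcal E=\mathbb E\,(a+b/\tau-Fg_i)^2+\mu\,\mathbb Eb^2 .$$
*Let $\bar F(q_i)=\mathbb E[F\mid q_i]$, and let $(q_i,q_i')$ be a standard Gaussian pair with correlation $\theta$. Then*
$$\mathbb E(F-\bar F)^2\le\frac{3\mathcal E}{\tau},\qquad(\mathbb EF)^2\le\frac{2\mathcal E}{\mu},\qquad\mathbb E\big(\bar F(q_i)-\bar F(q'_i)\big)^2\le2\mathcal E.\tag{4}$$
*Conversely, suppose that $|F-f(q_i)|\le l\tau$, where $f$ is $l$-Lipschitz with antiderivative $\tilde f$. Then the choice $b=\kappa\tilde f(\beta_i)$, $a=-\kappa\tilde f(\bar\beta_i)/\tau$ gives*
$$\mathcal E\le Cl^2\tau^2+\mu\kappa^2\,\mathbb E\tilde f(\beta_i)^2.\tag{5}$$

*Proof.* We may assume that $b$ is square integrable. Let $\rho=(1+\tau^2)^{-1/2}$ and $\sigma=\rho\tau/\kappa$. The vector $\rho\beta=\rho\bar\beta+\sigma g$ is standard Gaussian, and has correlation $\rho$ with $q$. Expand in orthonormal Hermite polynomials:
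$$F=\sum_\alpha F_\alpha\mathrm{He}_\alpha(q),\qquad b/\tau=\sum_\alpha b_\alpha\mathrm{He}_\alpha(\rho\beta).$$
Let $1_i$ denote the $i$th unit multi-index. Mehler's formula and Gaussian integration by parts give
$$\mathbb E\operatorname{Var}(b/\tau\mid\mathcal F)=\sum_\alpha\big(1-(1-\sigma^2)^{|\alpha|}\big)b_\alpha^2,$$
$$\mathbb E[Fg_i\,b/\tau]=\sigma\sum_\alpha\rho^{|\alpha|}\sqrt{\alpha_i+1}\,F_\alpha b_{\alpha+1_i}.$$
Both identities hold for polynomial $b$, and extend by continuity in $L^2$. Minimizing over $a$, and then over each $b_\alpha$, yields $\mathcal E\ge\sum_\alpha\Lambda_\alpha F_\alpha^2$, where
$$\Lambda_\alpha=1-\frac{\sigma^2(\alpha_i+1)\rho^{2|\alpha|}}{\mu\tau^2+1-(1-\sigma^2)^{|\alpha|+1}} .$$
We have $1-(1-\sigma^2)^{p+1}\ge(p+1)\sigma^2(1-\sigma^2)^p$ and $\rho^2/(1-\sigma^2)=\theta$. Hence
$$\Lambda_\alpha\ge1-\frac{\alpha_i+1}{|\alpha|+1}\,\theta^{|\alpha|}\ge1-\theta^{|\alpha|}.$$
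This proves the third bound in (4), whose left side equals $2\sum_{\alpha:\,\alpha_i=|\alpha|}(1-\theta^{|\alpha|})F_\alpha^2$. The second bound follows from $\Lambda_0=\mu\tau^2/(\mu\tau^2+\sigma^2)\ge\mu/2$.

For the first bound, suppose that $\alpha_i<|\alpha|$. If $|\alpha|\le1/\tau$, then $\Lambda_\alpha\ge1/(|\alpha|+1)\ge\tau/2$. Otherwise $\theta^{|\alpha|}\le(1+3\tau/4)^{-1}$, so $\Lambda_\alpha\ge\tau/3$.

Finally, the stated choice of $a$ and $b$ gives
$$a+b/\tau=g_i\int_0^1f(q_i+\tau\xi_i-z\tau g_i/\kappa)\,dz .$$
This differs from $Fg_i$ by at most $l\tau|g_i|(1+|\xi_i|+|g_i|)$, which proves (5). □

The last bound in (4) is a weak form of continuity. It implies an intermediate value property, which we prove by the rotation argument of Kindler and O'Donnell [2012].

**Lemma 5.** *Let $(z,z')$ be a standard Gaussian pair with correlation $\theta$, and let $P$ be a function with $\mathbb E(P(z)-P(z'))^2\le A\tau^2$. Suppose that each of the events $P(z)\le j-1$ and $P(z)\ge j+1$ has probability at least $1/50$. Then, for $0<\Delta\le1$ and an absolute constant $c>0$,*
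$$c\le\frac{4A\tau}{\Delta^2}+\frac{\sqrt{A\,\Pr(|P(z)-j|\le\Delta)}}{\Delta}.$$

*Proof.* Let $\chi(z)$ be the number $\frac12+(P(z)-j)/\Delta$, clipped to $[0,1]$. Its variance is at least $50^{-2}$.

The angle $\arccos\theta$ lies in $[\tau/2,\pi/3]$. Rotate a planar standard Gaussian vector repeatedly through this angle, and record its first coordinates $z_0,\dots,z_p$. Consecutive terms have correlation $\theta$. For some $p=O(1/\tau)$, the correlation of $z_0$ and $z_p$ is at most $1/2$ in absolute value. Hence
$$p\,\mathbb E|\chi(z)-\chi(z')|\ge\mathbb E\big(\chi(z_0)-\chi(z_p)\big)^2\ge\operatorname{Var}\chi .$$

On the other hand, $\chi(z)=\chi(z')$ unless $|P(z)-P(z')|>\Delta/2$ or $|P(z)-j|\le\Delta$. The first event has probability at most $4A\tau^2/\Delta^2$. On the second, use $|\chi(z)-\chi(z')|\le|P(z)-P(z')|/\Delta$ and the Cauchy–Schwarz inequality. Dividing by $\tau$ gives the claim. □

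## 4 The Family $M_k$

Take $r$ from Lemma 3 and $e$ from Lemma 2, and fix an integer $p>2/e$. Set
$$\tau=k^{-48r},\qquad W=\tau^{-p},\qquad\zeta=W^{-2}\tau^{15},\qquad J_0(k)=Wc_* .$$

We first define a model $M_k^\circ$ without observation or transition noise. Its initial state is $(q,s,w,\xi,h)$. The next state appends the first-step controls to it.

| | Observes at step 0 | Chooses | Observes at step 1 | Chooses |
|---|---|---|---|---|
| Agent 1 | $q,\ s$ | $u$ | $\eta$ | $a$ |
| Agent 2 | $\beta=q+\tau\xi$ | $b$ | $q,\ y=Gu+w$ | $v$ |

Both agents remember their earlier observations, so $a$ may be any $\mathcal F$-measurable vector. Each cost term below uses its own coordinates of the vectors $a$ and $b$; we omit their indices. Let $c_1$ be the sum of the following terms.

- **Copy terms.** $|a-(\bar v_{j,1}+\bar v_{j,2}-\bar v_{j,0})|^2$, for $1\le j\le m$.
- **Constraint terms.** $(a-Y_1[\psi])^2$, for each coordinate $\psi$ of $\Psi$ and for $\psi=\nu-1/k$.
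- **Gradient terms.** $(a+b/\tau-Y_i[\varphi])^2+\mu b^2$, for $i\in\{1,2\}$ and $\varphi\in\{X^i,U^i,Z^i,T^i,\omega\}$. Here $\mu=\tau^2k^8$ for $X^i$ and $U^i$, and $\mu=\tau^2$ otherwise.

The total cost is
$$Wc_0+\tau^{-2}k^{-7}c_1+(a-Y_1[\omega])^2.\tag{6}$$
Its last term charges one unit for turning the label conditions off. Terms that involve only $u$ or only $b$ are charged at step 0, and all others at step 1.

We obtain $M_k$ by adding independent $\mathcal N(0,\zeta^2I)$ noise to every observation and to the transition, and adding $\zeta^2I$ to both cost matrices.

**Theorem 1.** *From any tiling system one can compute a family $(M_k)_{k\ge2}$ of regular LQG Dec-POMDPs, and a monomial $J_0(k)$, with the following properties. There are two agents and two steps. All dimensions are independent of $k$, and all matrix entries are Laurent polynomials in $k$ with rational coefficients. As $k\to\infty$,*
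$$J^{\rm aff}(M_k)=J_0(k)+1+o(1),$$
$$J^*(M_k)=\begin{cases}J_0(k)+o(1)&\text{if }k\text{ is tileable},\\ J_0(k)+1+o(1)&\text{otherwise}.\end{cases}$$

*Proof.* The structural properties hold by construction. We prove the estimates for $M_k^\circ$ and then transfer them to $M_k$.

**Step 1: an affine plan.** Choose $o\in\mathbb S^m$ with $\Psi(o)=0$ and $\Phi(o)=(1/k,1,0,0)$. Use strategy (1) with a constant $O$ for which $o^0=o^1=o^2=o$. Take $b=\kappa\beta_i$ in the two gradient terms for $\omega$, and $b=0$ elsewhere. Choose each $a$ optimally; it is a Gaussian conditional expectation, and hence linear. By (3), the cost is $J_0+1+O(k^{-7})$.

**Step 2: a plan from a tiling.** Suppose that $k$ is tileable, and take $f$ from Lemma 1(a). Let $[q]$ be the rounding of $q$ to the grid $\tau\mathbb Z^2$. For each grid point, choose $o$ with
$$\Psi(o)=0,\qquad\Phi(o)=\big(1/k,\ 0,\ f([q]_1),\ f([q]_2)\big).$$
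Use strategy (1) with a matrix $O([q])$ for which $o^0=o^1=o^2=o$. Then $\mathbb Ec_0=c_*$.

By (3), suitable controls $a$ cancel the copy terms, the constraint terms and the last term of (6). In the gradient terms, use the controls of (5), adding to $a$ the $\mathcal F$-measurable part of $Y_i[\varphi]$. We have $l=O(k^3)$. The antiderivatives are $O(1/k)$ for $X^i$ and $U^i$, and are at most $C|\beta_i|$ in absolute value for the other forms. Hence $\mathbb Ec_1=O(\tau^2k^6)$, and the plan costs $J_0+O(1/k)$.

**Step 3: reducing an arbitrary plan to a matrix field.** Conditionally on $(q,\beta)$, the vectors $s,w$ are independent and standard, $u$ is a function of $s$, and $v$ is a function of $y$. By Lemma 2, every plan therefore costs at least $J_0$. Consider a plan of cost $J_0+x$ with $x\le2$. It satisfies $\mathbb Ec_0-c_*\le2/W$.

Let $O(q)\in\mathcal O$ minimize $\mathbb E[\,|u-Os|^2\mid q]$, selected as a Borel function of the matrix $\mathbb E[us^\top\mid q]$. If the plan is affine, then $O(q)$ is constant. Lemma 2 and Jensen's inequality give $\mathbb E|v-v_{O(q)}|^2\le CW^{-e}$.

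Replace $v$ by $v_{O(q)}$ in the last two terms of (6). The square root of their total expectation changes by at most $C\tau^{-1}W^{-e/2}=o(1)$. After this replacement, (3) applies, and for large $k$ we have
$$\mathbb Ec_1\le3\tau^2k^7,\qquad\mathbb E\,\omega(o^1)^2\le x+o(1).\tag{7}$$

**Step 4: extracting independent labels.** Put $\epsilon=k^4\tau^{1/r}=k^{-44}$. By (3) and (7), the copy and constraint terms give
$$\mathbb E\big[\,|o^1-o^0|^2+|o^2-o^0|^2+|\Psi(o^1)|^2+(\nu(o^1)-1/k)^2\big]\le3\tau^2k^7 .$$
By Lemma 3(b), $\mathbb E\operatorname{dist}(\Phi(o^1),\mathcal R)=O(\epsilon)$.

Apply Lemma 4 to each gradient term, with $F=\varphi(o^i)$ and $\mathcal E\le3\tau^2k^7$. The first bound in (4) shows that $\varphi(o^i)$ is within $O(\epsilon)$, in $L^2$, of its conditional expectation given $q_i$.

Let $\bar\lambda^i=(\bar X^i,\bar U^i,\bar Z^i,\bar T^i)$ be $\mathbb E[\lambda^i(o^i)\mid q_i]$, clipped coordinatewise to $\mathbb B$. The labels $\bar\lambda^1$ and $\bar\lambda^2$ are independent. Since $\lambda^i(o^1)$ is within $O(\epsilon)$ of $\mathbb B$ in mean, we have $\mathbb E|\lambda^i(o^1)-\bar\lambda^i|=O(\epsilon)$. Clipping is a contraction, so the other two bounds in (4) give
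$$\mathbb E\bar X^i=o(1),\qquad\mathbb E\bar U^i=o(1),\qquad\mathbb E\big(\bar X^i(q_i)-\bar X^i(q'_i)\big)^2\le6\tau^2k^7.\tag{8}$$

The switch $\omega(o^1)$ is within $O(\epsilon)$, in $L^2$, of a function of $q_1$ and also of a function of $q_2$. As $q_1$ and $q_2$ are independent, it is within $O(\epsilon)$ of a constant. The switch takes only the values $0$ and $1$ on $\mathcal R$, so this constant can be taken to be $0$ or $1$. If it is $1$, then (7) gives $x\ge1-o(1)$.

**Step 5: recovering a tiling.** Suppose that the constant is $0$. We show that, for large $k$, the plan is not affine and $k$ is tileable. This completes the lower bounds.

The function $(1-\omega)\mathcal V$ is Lipschitz on $[0,1]^2\times\mathbb B^2$ and vanishes on $\mathcal R$. The point $(1/k,0,\bar\lambda^1,\bar\lambda^2)$ has expected distance $O(\epsilon)$ from $\mathcal R$. Therefore
$$\mathbb E\operatorname{viol}_k(\bar\lambda^1,\bar\lambda^2)=O(k^2\epsilon)=O(k^{-42}).\tag{9}$$
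By (R1) and (8), $\bar X^i$ has mean $o(1)$ and second moment $\frac13+o(1)$. It is thus not constant, so the plan is not affine.

On $[-1,1]$, the polynomial $(X+1)(X-0.3)$ is at most $1.4$, and is positive only for $X>0.3$. Its expectation at $\bar X^i$ is $\frac1{30}+o(1)$. Hence $\Pr(\bar X^i>0.3)\ge1/50$, and symmetrically $\Pr(\bar X^i<-0.3)\ge1/50$. On these two events, the position $\bar P^i$ is above $1.1K$ and below $-0.1K$ respectively.

By (8), Lemma 5 applies to $\bar P^i$ for every $0\le j\le K$, with $A=O(k^{11})$ and $\Delta=k^{-3}$. Since $\tau k^{17}\to0$, it gives
$$\Pr\big(|\bar P^i-j|\le k^{-3}\big)\ge c\,k^{-17}.$$

For each $j$, draw $\lambda_j$ from the law of $\bar\lambda^1$ conditioned on this event. Draw $\lambda'_j$ likewise from the law of $\bar\lambda^2$, with all draws independent. Since $\bar\lambda^1$ and $\bar\lambda^2$ are independent, (9) yields
$$\mathbb E\sum_{j,j'}\operatorname{viol}_k(\lambda_j,\lambda'_{j'})=O(k^4\cdot k^{34}\cdot k^{-42})=O(k^{-4}).$$
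Some outcome therefore satisfies the hypothesis of Lemma 1(b), and $k$ is tileable.

**Step 6: passing to the regular model.** Take a plan for $M_k$ and condition on all the added noise. The observations become those of $M_k^\circ$, shifted by constants. The transition noise also shifts $s$, $h$ and $b$ by constants in the step-1 cost. We absorb the shift of $s$ into $v$, and the remaining shifts into the separate coordinates of $a$. This gives a plan for $M_k^\circ$ whose cost is at most the conditional cost of the original plan. It is affine if the original plan is affine. Hence all the lower bounds carry over to $M_k$.

For the upper bounds, run the plans of Steps 1 and 2 on the noisy observations. In the second plan, each agent rounds its own observation of $q$. Both roundings equal $[q]$ except with probability $O(\zeta/\tau)$. For a fixed rounding, every control is $O(1/\tau)$-Lipschitz in the observations, and is $O(1/\tau)$ at the origin. The cost coefficients are $O(W\tau^{-4})$. By the Cauchy–Schwarz inequality, the expected cost changes by
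$$O\big(W\tau^{-6}(\zeta+\sqrt{\zeta/\tau})\big)=O(\tau).\qquad\square$$

## 5 Consequences for Planning and Learning

For the first two corollaries, fix the family obtained from the tiling system of Gottesman and Irani. Each model $M_k$ is then described by $O(\log k)$ bits.

**Corollary 1.** *With $k$ written in binary, the sets*
$$\{k:\ J^*(M_k)\le J_0(k)+\tfrac12\}\qquad\text{and}\qquad\{k:\ J^{\rm aff}(M_k)-J^*(M_k)\ge\tfrac12\}$$
*are NEXP-complete. No deterministic algorithm computes $J^*(M_k)$ within $1/4$ in time polynomial in $\log k$. Unless EXP = NEXP, none does so in time $2^{\operatorname{polylog}k}$.*

*Proof.* By Theorem 1, each set differs from the set of tileable integers in finitely many places. For large $k$, an estimate of $J^*(M_k)$ within $1/4$ decides tileability. Finally, P ≠ NEXP by the time hierarchy theorem. □

To read this as a statement about accuracy, divide the cost by a suitable power of $k$. All the data are then bounded by a constant, and the required accuracy $\varepsilon$ is inverse polynomial in $k$. The eigenvalues of the covariance and cost matrices are at least $\varepsilon^{O(1)}$. So unless EXP = NEXP, no scheme runs in time polynomial, or even quasi-polynomial, in $1/\varepsilon$ and the conditioning. This holds although the dimension, the horizon and the number of agents are all fixed.

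**Corollary 2.** *Suppose that a randomized learner, given $M_k$ or a simulator of it together with $k$, runs in time $2^{\operatorname{polylog}k}$. Suppose that it returns a plan as a program whose running time and outputs are bounded by $2^{\operatorname{polylog}k}$. If this plan costs at most $J^*(M_k)+1/4$ with probability at least $2/3$, then NEXP ⊆ BPEXP, the class of bounded-error randomized exponential time.*

*Proof.* Given $k$, we can supply both the model and its simulator. Run the learner a constant number of times. The realized cost of each returned plan has variance at most $2^{\operatorname{polylog}k}$. Simulation therefore estimates its mean within $1/8$ in time $2^{\operatorname{polylog}k}$. Accept if some estimate is at most $J_0(k)+1/2$. By Theorem 1, this decides tileability with bounded error for all large $k$. □

**Corollary 3.** *Consider families of regular two-agent, two-step LQG Dec-POMDPs, given as input by matrices of rational Laurent polynomials in $k$. It is undecidable whether $J^{\rm aff}(M_k)-J^*(M_k)$ tends to $0$ as the integer $k$ grows. This remains true under the promise that the difference tends to $0$ or to $1$.*

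*Proof.* Apply Theorem 1 with $\Theta_0=\Theta$. If the system tiles the plane, every $k$ is tileable and the limit is $1$. Otherwise, by compactness, only finitely many $k$ are tileable and the limit is $0$. Berger's theorem concludes the proof. □

## 6 Discussion

The complexity of finite Dec-POMDPs is usually attributed to the growth of histories with the horizon. In continuous spaces, the same lower bound appears at horizon two and in fixed dimension, with numerical accuracy in the role of the horizon. The model is known and Gaussian, and its costs are convex. Corollary 2 thus limits any extension of the program of Dibangoye and Buffet [2018] to a class containing these LQG problems: efficient global optimality will require further assumptions, however well occupancy states are estimated. Corollaries 1 and 3 likewise limit general tests for the near-optimality of affine control.

Several restrictions remain. The fixed dimension is large, because it depends on the tiling system. The relative gap in cost is inverse polynomial in $k$, so constant-factor approximation is not ruled out. The conditioning worsens polynomially with $k$, so we obtain no lower bound for a single fixed instance. Our completeness statement concerns the constructed family, and we prove no matching upper bound for arbitrary LQG Dec-POMDPs. Finally, both agents act at both steps. The argument does not cover Witsenhausen's own information pattern, in which each agent acts once.
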